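# The Limits of Train-Wise Decomposition in Railway Traffic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Train-wise decomposition schedules a fleet of $N$ trains in batches and freezes the precedences found along the way. The batches are either solved independently and merged (the partition scheme) or added one after another (the incremental scheme). Vujanic and Hill state that both schemes remain feasible between safe states, and ask about performance guarantees and the choice of batches.

We show that the feasibility statement is false, already for three trains on a line with sub-models solved to optimality. On larger instances, the incremental scheme with two or more random equal batches fails with probability $1-e^{-\Omega(N)}$.

We then bound the loss for trains running between terminals of infinite capacity, where feasibility is assured. For $m\ge2$ batches of $k\ge3$ trains, we construct an instance on which the partition scheme loses a factor $m-\varepsilon$ in makespan for *every* partition, although all models are solved exactly. The factor $m$ is tight. In total arrival time it loses $(m+1)/2-\varepsilon$, which is tight for the best partition up to a factor $O(\log k)$.

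Finally, guaranteeing that batches of size $k$ can be merged requires at least $k$ spare slots at the nodes where trains start or end. If at most $D\ge k$ trains start, and at most $D$ end, at each node of finite capacity, then $O(k\log(2D/k))$ spare slots suffice.

## 1 Introduction

| Symbol | Meaning |
|---|---|
| $I$, $N$ | Set of trains and its size |
| $b(v)$ | Number of slots at node $v$ |
| $n_i[0],\dots,n_i[f_i]$ | Path of train $i$ up to its horizon |
| $y_i[j]$, $C_i$ | Departure time from $n_i[j]$, and final arrival time |
| $B_1,\dots,B_m$ | Batches of trains |
| $k$ | Batch size, or a bound on it |
| $s$ | Spare slots at each occupied node |
| OPT | Optimal value for the whole fleet |

*Table 1: Notation.*

Railway scheduling models grow quickly with the number of trains, so it is attractive to optimize a few trains at a time. Vujanic and Hill [1] base such a method on *safe states*, in which every train stands at a node and every node has a free slot. They show that the fleet can be driven from any safe state to any later one. In [1, Section 5.4] they go on to conclude that, between safe states, precedences can be settled for arbitrary subsets of trains in arbitrary order. They regard this as one of their core results, and it gives large speed-ups in their experiments, where the subsets are drawn at random. They leave open how the subsets should be selected, and whether the resulting schedules admit performance guarantees.

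In this paper we examine how far this method can be taken. The central observation is that frozen precedences can force a set of trains to *fill* a node, however long they are allowed to wait. This is harmless in the sub-model. In the full model, it displaces trains that the sub-model did not contain.

After describing the model in Section 3, we show in Section 4 that such displacements make both schemes fail between safe states (Theorem 1). Extending all horizons to terminals restores the feasibility of the incremental scheme. With random equal batches, however, its worst-case expected ratio is then $\Theta(N)$ (Theorem 2). If the solver is allowed a positive optimality gap, the incremental scheme can fail under every selection whose last batch has at most $N/2-4$ trains (Theorem 3).

Section 5 contains our main construction. It gives a single instance on which all trains can run in parallel, yet every partition into batches of $k\ge3$ trains forces the batches to run one after another (Theorem 4). For traffic between terminals, the resulting bound is exact for the makespan and nearly exact for the total arrival time (Theorem 5). No selection strategy, however expensive, can avoid this loss.

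Finally, in Section 6 we ask how much safe states must be strengthened to make the partition scheme feasible. We bound the necessary number of spare slots from both sides by Steinitz constants (Theorem 6).

These are worst-case results. They are compatible with the experiments in [1], and they do not concern its theorem on recursive feasibility.

## 2 Literature Review

The closest work is [1], from which we take the model and both schemes. We know of no earlier counterexample to its decomposition statement, and of no worst-case analysis of either scheme. Oriolo and Russo Russo [2] give a more permissive sufficient condition for the absence of deadlock, for items that disappear at their destinations. They do not consider frozen precedences.

Inserting a job while preserving the order of the other jobs is a standard technique in shop scheduling; Gröflin and Klinkert [3] study its feasibility. A job that starts and ends outside the system can always be appended to a schedule. A train that starts and ends in a passing loop cannot.

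In prioritized multi-robot planning, Čáp et al. [4] give conditions on the endpoints that guarantee success, and Ma et al. [5] exhibit instances that no priority order solves. There the complete timed trajectories are frozen. Here all departure times are optimized again at every step.

Potts, Shmoys and Williamson [6] bound the loss caused by another restriction on precedences, namely permutation schedules in flow shops. We borrow from them the device of making each job slow on its own machine. Inapproximability results for networks with finite buffers, such as [7], do not imply our bounds, because we allow the schemes to solve NP-hard models exactly.

Rearrangements of vectors have a long history in scheduling, surveyed by Sevast'janov [8]. Bansal, Rohwedder and Svensson [9] connect flow time scheduling to the prefix discrepancy of vectors of bounded $\ell_1$ norm. Section 6 is in this spirit, and uses the standard technique of repeated halving with the Beck–Fiala theorem [10].

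## 3 Railway Model and Decomposition Schemes

### 3.1 Optimization Model

We use the model of [1], with all trains initially at nodes.

**Network.** Each node $v$ has $b(v)\ge1$ slots. A node with $b(v)=\infty$ is a *terminal*. A single track carries one train at a time, and a double track carries one per direction. All our constructions use single tracks only. Train $i$ follows a fixed simple path from its *origin* $n_i[0]$ to its *destination* $n_i[f_i]$, which is the end of its horizon. Travel times are positive and may depend on the train.

**Schedules.** A schedule assigns departure times $y_i[j]\ge0$. A train occupies an edge for its travel time, and cannot depart again before it has arrived. It *holds* a slot at $n_i[j]$ during $[y_i[j-1],y_i[j])$, where $y_i[-1]=-\infty$ and $y_i[f_i]=\infty$. We say that it *enters* and *leaves* the node at the two ends of this interval. Thus a train enters a node at the moment it leaves the previous one, and it keeps its slot at its destination.

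At most $b(v)$ trains may hold $v$ at once. This is equivalent to the slot assignment in [1], since intervals that overlap at most $b(v)$-fold can be assigned to $b(v)$ slots. Deleting trains from a schedule preserves feasibility.

**Objectives.** The *cost* of a schedule is $\sum_i C_i$, and its *makespan* is $\max_i C_i$. The objective is the cost unless stated otherwise. The formula in [1] omits each train's last travel time, which does not change the optimal solutions.

**Definition 1 (Spare slots).** A state with all trains at nodes is *$s$-safe* if every node holding a train has at least $s$ free slots. An instance is $s$-safe if its initial and final states are.

The safe states of [1] are exactly the $1$-safe states. Every $1$-safe instance is feasible [1, Proposition 1].

### 3.2 Train-Wise Decomposition

The *precedences* of a schedule record, for every edge and every two trains competing for it, which train goes first. A *selection* is an ordered partition $(B_1,\dots,B_m)$ of $I$ into nonempty batches. A *random selection* is drawn uniformly among those with $m$ batches of equal size, where $m$ divides $N$.

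- The **partition scheme** solves the model of each batch alone. It then solves the model of $I$ subject to all the precedences found.
- The **incremental scheme** solves, for $h=1,\dots,m$, the model of $B_1\cup\dots\cup B_h$ subject to the precedences of the preceding solution.

A run *fails* if one of its models is infeasible. It is *exact* if every feasible model is solved to optimality, with ties broken arbitrarily.

The schemes in [1] also freeze the binary variables attached to nodes and slots. We leave these free, so our negative results do not depend on an unlucky labelling of slots.

**Proposition 1.**

a) If the initial state is safe and all destinations are terminals, the incremental scheme never fails.

b) If all origins and destinations are terminals, the partition scheme never fails.

c) An exact run of either scheme that does not fail has cost at most $N\cdot\mathrm{OPT}$.

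*Proof.* For a), send the new trains to their terminals one at a time, which is possible because every node has a free slot. Then execute the preceding solution. For b), execute the batch schedules one after another.

For c), suppose that no train travels during some interval before the last arrival. Cutting out this interval preserves the order of all departures, hence feasibility and precedences, and it lowers the cost. So in the final solution every $C_i$ is at most the sum of all travel times. That sum is at most OPT. ∎

The following three facts are used throughout.

**Lemma 1 (Following).** Let $i$ precede $j$ on an edge that both traverse in the same direction. If an endpoint of the edge has one slot, then $i$ leaves that endpoint no later than $j$ enters it.

*Proof.* The two trains hold that node during disjoint intervals, and the interval of $i$ begins or ends earlier. ∎

**Lemma 2 (Reversal).** Let a set of trains reach $v$ over a common edge and leave it over a common edge. If one of them is last on the first edge and first on the second, then all of them hold $v$ when that train enters $v$.

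*Proof.* The others enter before it and leave after it. ∎

**Lemma 3 (Sweep).** In a feasible schedule, there is no train $i$ with times $t_0\le\dots\le t_{f_i}$ such that, for every $j$, other trains fill $n_i[j]$ at time $t_j$.

*Proof.* Otherwise $i$ has left $n_i[0]$ by $t_0$. If it has left $n_i[j-1]$ by $t_{j-1}$, it has entered $n_i[j]$ by $t_j$. It cannot hold that node at $t_j$, so it has left it too. By induction it leaves its destination, which is impossible. ∎

## 4 Infeasibility Between Safe States

**Example 1.** Consider a line with nodes $0,\dots,6$. Nodes $0$ and $6$ are terminals, nodes $2$ and $4$ have two slots, and the others have one. Trains $T_1$ and $T_2$ run from $0$ to $6$ with travel times

$$T_1:\ (1,25,25,1,1,25),\qquad T_2:\ (25,1,1,25,25,1).$$

Train $T_3$ runs from $2$ to $4$. The initial and final states are safe.

Lemma 4 below shows that in every optimal solution for $\{T_1,T_2\}$, train $T_2$ overtakes at node $2$ and $T_1$ overtakes at node $4$. The first overtaking needs both slots of node $2$, so $T_3$ must depart ahead of both trains. It then stands at node $4$ and makes the second overtaking impossible.

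This contradicts the statement in [1, Section 5.4]. The argument given there concerns schedules that move one train at a time. A solver need not return such a schedule, and may use slots that belong to absent trains.

### 4.1 Exact Solutions and Random Selections

We generalize the example. Let $q\ge2$ and $L=3q^3+1$. Take a line with nodes $0,\dots,3q$, divided into three *sections* of $q$ edges. Nodes $0$ and $3q$ are terminals, nodes $q$ and $2q$ have $q$ slots, and the others have one.

*Leaders* $1,\dots,q$ run from $0$ to $3q$. Leader $i$ has one *slow* edge in each section, with travel time $L$. It is the $(q+1-i)$-th edge of sections 1 and 3, and the $i$-th edge of section 2. All other travel times are $1$.

The *reference schedule* treats the sections in turn. It uses the order $1,\dots,q$ in sections 1 and 3, and the order $q,\dots,1$ in section 2. In this order, each leader advances and starts its slow edge, whereupon the next one sets out. When all slow edges are completed, the leaders move to the end of the section one at a time, in the same order. Each section takes at most $L+q^2$, so all leaders arrive by $3L+3q^2$.

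**Lemma 4.** A schedule of some of the leaders in which all arrive by $3L+3q^3$ has the reference precedences. Consequently, an exact run returns the reference precedences for as long as its models contain only leaders.

*Proof.* Each leader starts its $j$-th slow edge between $(j-1)L$ and $(j-1)L+3q^3$. At the latter time, all of them are therefore on their $j$-th slow edges. By Lemma 1, the trains have the same order on all edges of a section. This order is determined by the positions of the slow edges, and is the reference order.

Now consider a model containing a set $Q$ of leaders. By induction over the run, the reference schedule restricted to $Q$ respects the frozen precedences. The optimal cost is thus at most $|Q|(3L+3q^2)$. Every arrival time is at least $3L$, so every arrival time is at most $3L+3q^3$. ∎

**Theorem 1 (Failure of exact runs).** Let $s\ge1$.

a) There is an $s$-safe instance with $s+2$ trains on a line, and a selection with batch sizes $s+1$ and $1$, for which every exact run of either scheme fails.

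b) For every multiple $N$ of $s+2$ there is an $s$-safe instance with $N$ trains on which an exact incremental run, with a random selection of $m\ge2$ batches, succeeds with probability at most
$$(N+1)\bigl(1-3^{-(s+2)}\bigr)^{N/(s+2)}.$$

*Proof.* For a), take $q=s+1$ and add a *local train* from node $q$ to node $2q$. The instance is $s$-safe. Let the leaders form the first batch. By Lemma 4 they receive the reference precedences.

In any schedule with these precedences, the leaders fill node $q$ when leader $q$ enters it (Lemma 2). Leader $q$ then fills the inner nodes of section 2 in turn. Later the leaders fill node $2q$, when leader $1$ enters it. These are the nodes of the local train in their order, so Lemma 3 shows that it cannot be added.

For b), take $N/(s+2)$ disjoint copies of this instance. The cost is additive over the copies, so an exact run is exact on each of them. Let $X$ be the union of the first $\lceil m/2\rceil$ batches. It is a uniformly random set of $pN$ trains, with $1/2\le p\le2/3$. By Lemma 4 and the argument for a), the run fails if some copy has all its leaders in $X$ and its local train outside $X$.

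If each train were put in $X$ independently with probability $p$, each copy would have this property independently, with probability $p^{s+1}(1-p)\ge3^{-(s+2)}$. Conditioning on $|X|=pN$ multiplies probabilities by at most $N+1$, because $pN$ is the most likely size. ∎

By Proposition 1a), failure can be avoided by extending every horizon to a terminal. The same mechanism then causes a loss of the largest order that Proposition 1c) allows.

**Theorem 2 (Cost of the incremental scheme).** There are instances with $N$ trains, a safe initial state and all destinations at terminals, on which an exact incremental run with a random selection of $m\ge2$ batches has expected cost at least $(1/16-o(1))\,N\cdot\mathrm{OPT}$.

*Proof.* Take $q=2$, so that $L=25$. Let the local train run from node $2$ to terminal $6$, with travel time $M$ on its first edge and $1$ on the others. Add $N-3$ *followers*. Follower $j$ starts at its own terminal, reaches node $0$ over an edge with travel time $100j$, and continues to node $6$ with unit travel times. Letting the local train wait while the others pass one at a time gives $\mathrm{OPT}\le M+O(N^2)$.

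Extend the reference schedule by running the followers without waiting. We claim that the run returns its precedences until the local train is added. By induction, its restriction is feasible for the current model. In an optimal solution, the leaders' excesses over $3L$ and the followers' waiting times therefore sum to at most $24$. So the leaders arrive by time $99$ and Lemma 4 applies, while follower $j$ uses the line within $[100j,100j+30]$. This proves the claim.

Define $X$ and $p$ as before. Suppose $X$ contains both leaders and follower $j$, but not the local train. This has probability $p^3(1-p)-O(1/N)\ge1/16-O(1/N)$. In the final schedule the leaders fill node $2$, so the local train precedes them on the edge $(2,3)$. It then also precedes follower $j$, which arrives after time $M$. Summing over the followers and taking $M=N^3$ gives the bound. ∎

### 4.2 Arbitrary Selections

The feasibility statement in [1] does not require optimal sub-solutions. Once the solver is allowed any positive gap, choosing the order of the trains does not restore it.

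**Theorem 3.** For every $\varepsilon>0$ and $N=2n\ge10$ there is a $1$-safe instance with $N$ trains and the following property. For every selection with $|B_m|\le n-4$, some incremental run fails although all its sub-solutions are within a factor $1+\varepsilon$ of optimal.

*Proof.* For $h=1,2$, let *row* $W_h$ be a path of $2n$ nodes with two slots each. Let *gate* $h$ be an edge $(g_h,g_h')$ between two nodes with one slot each. Join them into a ring in the order $W_1$, gate 1, $W_2$, gate 2.

Class $h$ consists of $n$ trains. Their origins are the first $n$ nodes of $W_h$ and their destinations are the last $n$, one train per node. Their paths are

$$\begin{aligned}\text{class 1:}&\quad \text{origin},\ g_1,\ g_1',\ \text{all of }W_2,\ g_2,\ g_2',\ \text{destination},\\ \text{class 2:}&\quad \text{origin},\ g_2,\ g_2',\ \text{all of }W_1,\ g_1,\ g_1',\ \text{destination}.\end{aligned}$$

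The first and last edges of each path are additional edges, used by that train only. Last edges have travel time $M$, and all other edges have travel time $1$. The instance is $1$-safe.

Let $J=I\setminus B_m$ and fix $i\in B_m$. By symmetry, assume $i$ is in class 1. The set $J$ contains at least four trains of each class. Choose disjoint pairs $Q_1,Q_3\subseteq J$ from class 2 and a pair $Q_2\subseteq J$ from class 1.

Schedule $J$ by running $Q_1,Q_2,Q_3$, and then the remaining trains singly. Each pair or train sets out when all earlier ones have started their last edges. The two trains of a pair move one at a time. They meet and exchange their order at every empty node of their row, and pass the other nodes through the free slot.

All last edges start by a time $K$ independent of $M$. If $M\ge K/\varepsilon$, every restriction of this schedule is within $1+\varepsilon$ of optimal. The restrictions to $B_1\cup\dots\cup B_h$, for $h<m$, thus form the first steps of a run of the required kind.

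Suppose a schedule of $I$ has these precedences. We claim that trains of $J$ fill each node $w$ of a pair's row at the time when the later train of the pair enters $w$. There are three cases, according to the state of $w$ when the pair passed it in the schedule of $J$.

- If $w$ was empty, the claim is Lemma 2.
- If a train was waiting at its origin $w$, it follows the pair through the gate at the end of the row. By Lemma 1, it stays at $w$ until the pair has left the row.
- If a train held its destination $w$, it precedes the pair through the gate at the start of the row. By Lemma 1, it enters $w$ before the pair enters the row.

In the last two cases, that train and the later train of the pair fill $w$.

The origin of $i$ is therefore filled while $Q_1$ passes. Since $Q_1$ precedes $Q_2$ at gate 1, the passage of $Q_2$ subsequently fills $g_1$, $g_1'$, the nodes of $W_2$, $g_2$ and $g_2'$, in this order. Since $Q_2$ precedes $Q_3$ at gate 2, the passage of $Q_3$ then fills the destination of $i$. This contradicts Lemma 3. ∎

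## 5 The Cost of Partitioning

In this section all origins and destinations are terminals, so the partition scheme always succeeds. With batches of one train it freezes nothing, and an exact run returns an optimal schedule. One might hope that small, well-chosen batches lose little. The next theorem shows that pairs already lose a factor linear in $N$, however they are chosen.

### 5.1 An Instance on Which Every Partition Is Bad

**Theorem 4.** Let $N>k\ge2$ and $\varepsilon>0$. There is an instance with $N$ trains running between terminals, $5N+3$ nodes, and travel times that depend only on the edge, for which a) and b) hold. In each case the run minimizes the objective being measured.

a) If $k\ge3$ and $N=mk$, then for every partition into batches of size $k$, every exact run of the partition scheme has ratio at least $m-\varepsilon$ for the makespan, and at least $(m+1)/2-\varepsilon$ for the cost.

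b) For every partition into batches of sizes between $2$ and $k$, these ratios are at least $N/(2k+1)-\varepsilon$ and $N/(4k+2)-\varepsilon$.

c) If $k\ge3$ and $N=mk$, the same network has other travel times for which an exact run with a random selection has expected cost at least $\frac{N-k}{8}\,\mathrm{OPT}$.

**Construction.** The network has terminals $Y$ and $o_i,d_i$ for $1\le i\le N$, and a *hub* $H$ with $k$ slots. The remaining nodes have one slot each. They are a *gate* $\gamma$ and nodes $r_i,r_i',p_i$ for $1\le i\le N$. The path of train $i$ is

$$o_i,\ Y,\ \ r_1,r_1',\dots,r_{i-1},r_{i-1}',\ \ \underbrace{p_1,\dots,p_{i-1},p_{i+1},\dots,p_N}_{\text{tour of train }i},\ \ r_i,\ r_i',\ H,\ \gamma,\ p_i,\ d_i .$$

This path is simple. The edges of the network are those used by the paths.

Put $\Theta=3N(N+1)+N$. All travel times are $1$, except on the following edges, which only train $i$ uses.

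| Edge | Travel time |
|---|---|
| $(o_i,Y)$ | $3Ni$ |
| $(r_i',H)$ | $(\Theta-i)-(3Ni+2i+N-1)$, which is positive |
| $(\gamma,p_i)$, the *slow edge* | $L_i$, chosen below |
| $(p_i,d_i)$ | $i$ |

A train on its slow edge holds $p_i$ and so blocks the tours of all other trains. To run the slow edges in parallel, the trains must first complete their tours and then wait somewhere. They can wait at the nodes $r_i'$ if they tour in decreasing order. Every batch, however, prefers to tour in increasing order and to gather at the hub.

**Lemma 5.** There is a schedule of the whole fleet with $C_i\le K+L_i$ for all $i$, where $K=O(N^3)$ does not depend on the $L_i$.

*Proof.* Let all trains reach $Y$. For $i=N,N-1,\dots,1$, move train $i$ alone to $r_i'$. Its way is clear, because the trains moved earlier hold nodes $r_j'$ with $j>i$. Then send the trains through $H$ and $\gamma$ one at a time, each setting out when the previous one starts its slow edge. The remaining parts of the paths are disjoint. ∎

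**Lemma 6.** A batch of at most $k$ trains has a unique schedule of minimum cost. If all $L_i$ are equal, it is also the unique schedule of minimum makespan. For any two members $i<j$, it satisfies

$$i\text{ precedes }j\text{ on }(r_i,r_i'),\qquad j\text{ precedes }i\text{ on }(H,\gamma).\tag{1}$$

*Proof.* Let all members depart at time $0$ and never wait. Train $i$ has $2i+N-1<3N$ unit edges between $Y$ and $r_i'$. It uses these edges, and their nodes other than $Y$, within $[3Ni,3N(i+1))$. These intervals are disjoint.

Train $i$ uses the edge $(H,\gamma)$ and the gate during $[\Theta-i,\Theta-i+1)$. These intervals are also disjoint. It enters $p_i$ after time $3N(N+1)$, when all tours are over. The hub has room for the whole batch, so the schedule is feasible, and it satisfies (1).

Train $i$ arrives at $\Theta+1+L_i$, and any waiting would make it later. This gives both uniqueness statements. ∎

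Now fix a partition into batches of sizes between $2$ and $k$, and any schedule of the whole fleet that satisfies (1) within each batch. Call the member of a batch with the largest index its *top*. Let $\beta_i$ be the time at which train $i$ starts its slow edge, that is, enters $p_i$.

**Lemma 7.** Let $t$ be the top of a batch and $i$ another member. Then $i$ holds the hub from before $t$ begins its tour until after $t$ leaves the hub. Moreover, $i$ does not leave the hub before $\beta_t$, so $\beta_i>\beta_t$.

*Proof.* By (1) and Lemma 1, train $i$ leaves $r_i'$ no later than $t$ enters it. At that moment $i$ enters the hub, and $t$ visits $r_i'$ before its tour. Likewise, $t$ leaves $\gamma$ no later than $i$ enters $\gamma$. The first of these events occurs at $\beta_t$, and the second occurs when $i$ leaves the hub. ∎

**Lemma 8.** If all batches have size $k\ge3$, they can be numbered so that their tops $t_1,\dots,t_m$ satisfy

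$$\beta_{t_{h+1}}\ge\beta_{t_h}+L_{t_h}\qquad(1\le h<m).$$

*Proof.* By Lemma 7, each batch fills the hub at the time when its top enters the hub. These times are distinct. Number the batches so that the times are $\varphi_1<\dots<\varphi_m$.

Let $\alpha$ be the time at which $t_{h+1}$ enters the first node of its tour. The members of $B_{h+1}$ hold the hub at $\varphi_{h+1}$ but not at $\varphi_h$, so they enter it after $\varphi_h$. By Lemma 7, $k-1$ of them hold it at time $\alpha$. Hence $\alpha>\varphi_h$, and at least $k-1\ge2$ members of $B_h$ have left the hub by time $\alpha$.

One of these is not $t_h$, so Lemma 7 gives $\beta_{t_h}\le\alpha$. Train $t_{h+1}$ enters $p_{t_h}$ during its tour, and so not before $\alpha$. That node has one slot, which $t_h$ holds from $\beta_{t_h}$ until at least $\beta_{t_h}+L_{t_h}$. The tour of $t_{h+1}$ cannot end before then. ∎

**Lemma 9.** For any batch sizes between $2$ and $k$, at most $2k+1$ trains are on their slow edges at the same time.

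*Proof.* Let $A$ be the set of trains on their slow edges at a time $\theta$, and let $a\in A$ minimize $\beta_a$. Choose $\theta'<\beta_a$ so that no departure lies in $[\theta',\beta_a)$. Then $a$ holds the gate at $\theta'$.

Take $i\in A\setminus\{a\}$. It does not hold the gate at $\theta'$, and $\beta_i\ge\beta_a$. So $i$ has not left the hub by $\theta'$.

Let $t$ be the top of its batch. We claim that $t$ has begun its tour by $\theta'$. This is clear if $t=a$. Otherwise $t$ enters $p_a$ before $\beta_t\le\beta_i\le\theta$. Since $a$ holds $p_a$ throughout $[\beta_a,\theta]$, this happens before $\beta_a$, and hence before $\theta'$.

Now apply Lemma 7. If $i\ne t$, then $i$ holds the hub at $\theta'$. If $i=t$, then the other members of its batch do. Every train in $A\setminus\{a\}$ is thus one of the at most $k$ trains in the hub, or the top of the batch of one of them. ∎

*Proof of Theorem 4.* By Lemma 6, the final schedule of an exact run satisfies (1) within each batch.

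For a) and b), set all $L_i=L$. By Lemma 5, the optimal makespan is at most $L+K$ and the optimal cost is at most $N(L+K)$.

In case a), Lemmas 7 and 8 show that every member of $B_h$ arrives after time $hL$. The makespan is therefore at least $mL$, and the cost is at least $NL(m+1)/2$.

In case b), Lemma 9 shows that the $j$-th slow edge to be completed ends no earlier than $jL/(2k+1)$. The makespan is therefore at least $NL/(2k+1)$, and the cost is at least $N^2L/(4k+2)$. Taking $L\ge NK/\varepsilon$ proves both parts.

For c), call the $m$ trains with the largest indices *heavy*. Set $L_i=M$ for them and $L_i=1$ for the others. Then $\mathrm{OPT}\le mM+N(K+1)$.

Let $R$ be the number of batches containing a heavy train. These batches have heavy tops, so Lemmas 7 and 8 give cost at least $kM\binom R2$. A fixed batch has no heavy train with probability at most $(1-1/m)^m<1/e$. The expected cost is thus at least

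$$kM\binom m2\Bigl(1-\frac2e\Bigr).$$

Since $1-2/e>1/4$ and $k(m-1)=N-k$, the claim follows for large $M$. ∎

### 5.2 Upper Bounds

Proposition 1c) shows that Theorem 4c) has the right order, because $k\le N/2$. The next result complements part a).

**Theorem 5.** Let all origins and destinations be terminals.

a) For every partition into $m$ batches, an exact run of the partition scheme that minimizes the makespan has ratio at most $m$.

b) If $N=mk$, there is a partition into batches of size $k$ for which every exact run has cost at most $\bigl(1+\frac m2(1+\ln k)\bigr)\mathrm{OPT}$.

*Proof.* For a), each batch schedule has makespan at most the optimum for the whole fleet. Their concatenation is feasible for the last model.

For b), sort the trains by their arrival times in an optimal schedule, and cut the list into batches. Let $T_h$ be the largest of these arrival times in $B_h$, and let $V_h$ be their sum. Then $V_1\le\dots\le V_m$ and $kT_h\le V_{h+1}$.

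Consider an optimal schedule for $B_h$ alone. Its cost is at most $V_h$. Let $c_1\le\dots\le c_k$ be its arrival times, and put $c_0=0$. Its last $r$ trains could instead wait at their terminals until $c_{k-r}$, and then follow a shifted copy of the fleet's optimal schedule. Optimality therefore gives

$$E_r:=\sum_{j>k-r}(c_j-c_{k-r})\le rT_h .$$

Since $E_r-E_{r-1}=r(c_{k-r+1}-c_{k-r})$, with $E_0=0$, we obtain

$$c_k=\sum_{r=1}^k\frac{E_r-E_{r-1}}r=\frac{E_k}k+\sum_{r<k}\frac{E_r}{r(r+1)}\le(1+\ln k)\,T_h .$$

Concatenating the batch schedules in the order $B_1,\dots,B_m$ thus costs at most

$$\mathrm{OPT}+(1+\ln k)\sum_{h<m}(m-h)\,kT_h\ \le\ \mathrm{OPT}+(1+\ln k)\sum_{h<m}(m-h)\,V_{h+1}.$$

The weights $m-h$ decrease and have mean $m/2$, while the $V_{h+1}$ do not decrease. By Chebyshev's sum inequality, the last sum is at most $\frac m2\mathrm{OPT}$. ∎

**Remark 1.** For $m$ batches of $k\ge3$ trains running between terminals, the worst-case makespan ratio is therefore exactly $m$. Choosing the best partition and merging optimally gives the same guarantee as choosing any partition and running the batches consecutively.

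## 6 Spare Slots for the Partition Scheme

By Theorem 1, no fixed number of spare slots makes the incremental scheme feasible. The partition scheme differs in that its frozen sub-solutions involve only $k$ trains each.

Let $\sigma(k)$ be the least $s\ge1$ such that no run of the partition scheme, exact or not, fails on an $s$-safe instance with batches of at most $k$ trains.

Let $S(k)$ be the least number such that every finite zero-sum family of integer vectors of $\ell_1$ norm at most $k$, in any dimension, can be ordered with all partial sums of $\ell_\infty$ norm at most $S(k)$. This is a Steinitz constant. Both $\sigma(k)$ and $S(k)$ are allowed to be infinite.

We use the Beck–Fiala theorem [10], in the form stated in [9]: vectors of $\ell_1$ norm at most $t$ can be given signs so that their signed sum has $\ell_\infty$ norm at most $2t$.

**Theorem 6.**

a) $\max\{k,\ S(k)-k-2\}\le\sigma(k)\le S(2k)+k$.

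b) Suppose that each non-terminal node is the origin of at most $D$ trains and the destination of at most $D$ trains, where $D\ge k$. If the instance is $s$-safe with $s\ge k\,(4\lceil\log_2(D/k)\rceil+2)$, then the partition scheme never fails with batches of at most $k$ trains.

*Proof.* **Lower bounds.** The bound $\sigma(k)\ge k$ is trivial for $k=1$, and otherwise follows from Theorem 1a) with $s=k-1$.

Suppose that $s=\sigma(k)$ is finite, and let $u_1,\dots,u_m$ be a family as in the definition of $S(k)$. For each coordinate $j$, let $\nu_j$ be the sum of the positive entries in that coordinate. Create nodes $w_j^+$ and $w_j^-$ with $\nu_j+s$ slots each.

For each $j$, batch $h$ contains $|u_h(j)|$ trains. They run from $w_j^-$ to $w_j^+$ if $u_h(j)>0$, and from $w_j^+$ to $w_j^-$ otherwise. Pad each batch to size $k$ with trains between two terminals. Every path has the form

$$\text{origin},\ \gamma,\ H,\ \gamma',\ \text{destination},$$

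where $H$ has $k$ slots and $\gamma,\gamma'$ have one each. Exactly $\nu_j$ trains start, and exactly $\nu_j$ end, at each of $w_j^+$ and $w_j^-$. The instance is therefore $s$-safe.

Schedule each batch by moving its trains into $H$ one at a time, and then out in reverse order. By the choice of $s$, some schedule of the whole fleet has all these precedences. By Lemma 2, each batch fills $H$ at some time in that schedule. Renumber the batches in the order of these times.

When batch $h$ fills $H$, all but at most one of the trains of earlier batches hold their destinations. Likewise, all but at most one of the trains of later batches hold their origins. Counting the trains at $w_j^+$ gives

$$\nu_j+\sum_{l<h}u_l(j)-k-2\ \le\ \nu_j+s .$$

Counting at $w_j^-$ gives the same inequality with the sum negated. Hence $S(k)\le s+k+2$.

**Upper bounds.** Each batch alone forms a $1$-safe instance, so it has a schedule. We execute the given batch schedules one after another, in a suitable order. No conflicts on edges can arise, so only the node capacities need checking.

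Let $x(v)$ and $x'(v)$ be the numbers of trains at a non-terminal node $v$ in the initial and final states. If both are zero, only the running batch uses $v$, and its own schedule respects $b(v)$. Otherwise $b(v)\ge\max\{x(v),x'(v)\}+s$. It then suffices to keep the number of trains of other batches at $v$ at most $\max\{x(v),x'(v)\}+s-k$.

For a), associate with each batch the net change it makes to the occupancies of the non-terminal nodes. These vectors have $\ell_1$ norm at most $2k$, and their sum is $x'-x$. For each $v$, append $|x'(v)-x(v)|$ equal signed unit vectors that cancel this sum. Order the enlarged family with all partial sums at most $S(2k)$ in norm, and then delete the appended vectors. Between batches, the occupancy of $v$ is at most

$$x(v)+S(2k)+\max\{0,x'(v)-x(v)\}=\max\{x(v),x'(v)\}+S(2k).$$

So $s=S(2k)+k$ suffices.

For b), associate with each batch the vector that counts, in separate coordinates, its origins and its destinations at each non-terminal node. This vector has $\ell_1$ norm at most $2k$. By the Beck–Fiala theorem, any set of batches can be split in two so that each part has half of the total, up to an error of $2k$ in every coordinate.

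Apply this recursively for $\ell=\lceil\log_2(D/k)\rceil$ levels, obtaining $2^\ell$ ordered, possibly empty, parts. The sum over the first $j$ parts differs from $j2^{-\ell}$ times the total by at most $2k\ell$ in every coordinate. Indeed, the error at each new cut is the average of the errors at the two enclosing cuts, plus a term of size at most $2k$.

Execute the parts in order. While a batch of part $j+1$ runs, the number of trains of other batches at $v$ is at most

$$(1-j2^{-\ell})\,x(v)+(j+1)2^{-\ell}x'(v)+4k\ell\ \le\ \max\{x(v),x'(v)\}+k+4k\ell ,$$

because $2^{-\ell}x'(v)\le k$. So $s=k(4\ell+2)$ suffices. ∎

In particular, $O(k)$ spare slots suffice on all networks if and only if $S(k)=O(k)$. The bound in b) holds unconditionally, and depends on the network and the fleet only through $D$.

## 7 Conclusions

Safe initial and final states do not make train-wise decomposition feasible. The incremental scheme becomes feasible when horizons end at terminals, and the partition scheme when occupied nodes have enough spare slots. Feasibility brings only weak performance guarantees. With at least two random equal batches, of size at least three in the partition scheme, both schemes can lose a factor $\Theta(N)$ in expected cost. For $m$ batches of $k\ge3$ trains running between terminals, the worst-case makespan ratio of the partition scheme is exactly $m$, even for the best partition.

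Three questions remain. First, we have no lower bound for exact runs of the incremental scheme under the best selection, since Theorem 3 uses a positive optimality gap. Second, a factor $O(\log k)$ separates Theorems 4a) and 5b) for the cost. Third, we have not determined $S(k)$, nor whether it is finite for every $k$.
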